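# A Short Proof that Bayesian Learning with Experimentation Avoids Unstable Equilibria of Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Brock, Marimon, Rust and Sargent (1988) state that their modified Bayesian learning algorithm, now called stochastic fictitious play, can converge only to a locally stable Bayesian Nash equilibrium. This paper gives an elementary proof. Two independent runs of the algorithm are started from the same beliefs, and one supermartingale, built from a quadratic form in their difference, bounds the probability that both stay near an unstable point. The proof uses no invariant manifold, no approximation by a differential equation and no central limit theorem. It needs one continuous derivative, and it covers equilibria that are non-hyperbolic, non-isolated or on the boundary of the simplex. The printed statement needs one correction: the eigenvalues at the limit have nonpositive, but not necessarily negative, real parts. The printed version is proved for almost every game and shown to fail in a 2×2 example.

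---

Suppose that two players meet repeatedly, and that each plays a best response to the empirical distribution of the other's past actions after privately perturbing his own payoffs. Where can their beliefs settle? The main result of Brock, Marimon, Rust and Sargent (1988, henceforth BMRS), Theorem 5 of their section 4, answers that the limit must be a locally stable Bayesian Nash equilibrium (BNE) of the perturbed game. They obtain it by appeal to a general theorem of Ljung (1977). That the limit is an equilibrium follows from the law of large numbers. The difficulty is to exclude saddle points, which do attract some trajectories of the mean dynamics.

Section 2 sets up the game. Section 3 contains the whole proof that, with probability 1, any limit is a BNE at which no eigenvalue of the Jacobian has positive real part. BMRS define local stability by strictly negative real parts. Section 4 shows that this stricter conclusion follows for almost all payoffs, and that it is false for some.

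The idea of the proof is as follows. Near a saddle one would like to linearize the drift and watch the unstable coordinate grow. But the linearization error depends on the distance to the saddle, and it may swamp both that coordinate and the noise. The usual remedy is to measure distance from an invariant manifold. Here distance is measured from a second, independent run of the algorithm. The difference between the runs starts at zero, and its linearization error is small relative to the difference itself. Both the drift and the noise then push up a suitable discounted quadratic form in the difference. Yet the discounted form starts at zero and tends to zero. So with probability bounded below, one of the runs must leave the neighborhood.

The earlier literature is large. Nonconvergence for one-dimensional urns goes back to Hill, Lane and Sudderth (1980). The standard proof in higher dimensions is due to Pemantle (1990), whose theorem Benaïm and Hirsch (1999) applied to this algorithm. It builds a function measuring distance from the stable manifold, and then makes two separate estimates: the noise carries the process away from the manifold, and the process may then fail to return. Brandière and Duflo (1996), Benaïm (1999) and Raimond and Tarrès (2023) treat more general processes, also through invariant manifolds, and at saddles they assume more than a continuous derivative. The closest result is that of Benaïm and Faure (2012), who handle continuously differentiable drifts and stochastic fictitious play. They combine a locally invariant manifold, estimates on how the process tracks the flow, and a limit theorem for the rescaled noise. Qiu, Ma, Milzarek and Zhang (2026) give a pathwise Lyapunov–Perron argument. It requires differentiable sample updates and an initial point with a density, so it does not cover discrete actions.

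What is offered here is thus a new proof of an essentially known result, and its ingredients have precedents. Jin et al. (2017, 2019) compare two coupled runs to bound the time that gradient descent with injected symmetric noise takes to leave a saddle. Indefinite quadratic forms are the instability tool of Lyapunov and Chetaev, and applying them to differences of trajectories is the familiar cone condition of hyperbolic dynamics. Exponential supermartingales are standard, as are the zero–one and covering arguments that end the proof. The step I have not found elsewhere is to take independent runs from a common state and weight the form so that the noise increases it. This removes the manifold and merges Pemantle's two estimates into one.

## 2. Bayesian Nash Equilibria as Fixed Points of the Response Probabilities

The players have $N_1$ and $N_2$ actions and payoffs $u=(u_1,u_2)$. Put $m=N_1+N_2$, write vectors of $R^m$ in two blocks $p=(p_1,p_2)$, and let $S\subset R^m$ be the product of the two probability simplices. For any $p\in R^m$, define the vector of expected payoffs $V=L_up$ by

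$$
V_1(i)=\sum_j u_1(i,j)p_2(j),\qquad V_2(j)=\sum_i u_2(i,j)p_1(i). \tag{1}
$$

Fix $\sigma>0$. The players observe private shocks $\eta_1\in R^{N_1}$ and $\eta_2\in R^{N_2}$, and choose the actions $i$ and $j$ that maximize $V_1(i)+\sigma\eta_1(i)$ and $V_2(j)+\sigma\eta_2(j)$. Record their choices as the pair of unit vectors $d(p)=(e_i,e_j)\in S$. Its mean depends only on $V$ and is denoted $G(V)$. The response probabilities and the drift are

$$
\Pi(p)=E\,d(p)=G(L_up),\qquad F(p)=\Pi(p)-p. \tag{2}
$$

As in BMRS, a BNE is identified with its action probabilities, that is, with a zero of $F$.

**(A1)** The shocks $\eta_1$ and $\eta_2$ are independent and have densities, and $\Pi$ is continuously differentiable.

BMRS take the smoothness of $\Pi$ from the Williams–Daly–Zachary theorem, and they use it both to define stability and to invoke Ljung. It is listed here as a hypothesis because the mere existence of densities does not imply it. It holds if the densities are themselves absolutely continuous, in the sense of having integrable weak first derivatives, as in the logit and probit models. Each coordinate of $G$ is then the convolution of a bounded function with such a density, so $G$ is continuously differentiable. BMRS also assume unbounded support and finite first moments. Neither is needed in sections 3 and 4.

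When first moments are finite, the link with the unperturbed game (Theorem 4 of BMRS) is immediate. Player 1's choice satisfies $V_1(i)\ge\max_kV_1(k)-2\sigma|\eta_1|$, so at a BNE we have $p_1\cdot V_1\ge\max_kV_1(k)-2\sigma E|\eta_1|$. The same holds for player 2. Hence every cluster point of BNE as $\sigma\to0$ is a Nash equilibrium.

## 3. Limits of the Modified Bayesian Learning Algorithm

Number the plays $t=2,3,\dots$, so that the stepsize at play $t$ is $1/t$. Let $x_t\in S$ be the beliefs held before play $t$, which BMRS write as $\hat p(t-2)$. Starting from any $x_2\in S$, the algorithm is the Markov process

$$
x_{t+1}=x_t+\frac1t\,[d_t(x_t)-x_t], \tag{3}
$$

where $d_t$ is the choice rule $d$ computed from fresh independent shocks. Write $E_t$ for expectation given the history before play $t$.

**Definition.** Let $\rho(p)$ be the largest real part of an eigenvalue of the Jacobian $DF(p)$. A BNE $p$ is *locally stable* if $\rho(p)<0$, *borderline* if $\rho(p)=0$, and *unstable* if $\rho(p)>0$.

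The first lemma supplies the quadratic form. For a symmetric bilinear form $Q$, write $Q(z)$ for $Q(z,z)$. Let $d'$ be an independent copy of $d$.

**Lemma 1.** *Suppose (A1) holds, $p\in S$ and $\rho(p)>0$. There are a symmetric bilinear form $Q$, a number $\alpha\in(0,1)$ and an open ball $U$ around $p$ such that, for all $x,y\in U$, the vectors $z=x-y$ and $v=[d(x)-x]-[d'(y)-y]$ satisfy*

$$
2E\,Q(z,v)\ge\alpha Q(z)+|z|^2,\qquad E\,Q(v)\ge1. \tag{4}
$$

**Proof.** Let $J=DF(p)$. Choose $\alpha\in(0,1)$ with $\alpha/2$ smaller than every positive real part of an eigenvalue of $J$. Then $B=J-(\alpha/2)I$ has no eigenvalue on the imaginary axis. Let $P\neq0$ be its spectral projection for the right half plane. For a constant $M\ge4$ to be chosen, put

$$
Q(z)=M\int_0^\infty|e^{-rB}Pz|^2\,dr-4\int_0^\infty|e^{rB}(I-P)z|^2\,dr. \tag{5}
$$

Both integrands decay exponentially. Differentiating $Q(e^{hB}z)$ at $h=0$ gives

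$$
2Q(z,Jz)-\alpha Q(z)=M|Pz|^2+4|(I-P)z|^2\ge2|z|^2. \tag{6}
$$

Now take $x=y=p$, so that $v=d(p)-d'(p)$. We claim that $Pv\ne0$ with positive probability. By independence, the possible values of $v$ include $(e_i-e_k,0)$ for any two actions $i,k$ that player 1 takes with positive probability, and likewise for player 2. Their span therefore contains every vector that sums to zero in each block and vanishes in the coordinates where $\Pi(p)$ does. The columns of $D\Pi(p)=J+I$ are such vectors, because each block of $\Pi$ sums to 1 and a coordinate of $\Pi$ that vanishes at $p$ has a minimum there. If the claim failed, we would have $(J+I)P=P(J+I)=0$. This is impossible, since the eigenvalues of $J$ on the range of $P$ have positive real parts.

The first integral in (5), evaluated at $v$, thus has positive mean. Fix $M$ so large that $E\,Q(v)\ge2$ at $x=y=p$. Finally, $E\,Q(v)$ is a polynomial in $x,y,\Pi(x),\Pi(y)$ and so is continuous, while continuity of $DF$ gives $Ev=F(x)-F(y)=Jz+o(|z|)$ as $x,y\to p$. Together with (6), this gives (4) on a small enough ball. ∎

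The second lemma bounds the chance of staying in $U$, uniformly in the starting time and state.

**Lemma 2.** *For $U$ as in Lemma 1 there is a $c<1$ such that the algorithm, started at any time $T\ge2$ from any point of $S$, stays in $U$ forever with probability at most $c$.*

**Proof.** Run two independent copies $x_t$ and $y_t$ from the given point, and let $z_t=x_t-y_t$. Then $z_T=0$ and $z_{t+1}=z_t+v_t/t$, where, given the past, $v_t$ is distributed as the vector $v$ of Lemma 1 at $(x_t,y_t)$. Expanding the form,

$$
Q(z_{t+1})=\Big(1+\frac\alpha t\Big)Q(z_t)+\frac{R_t}t,\qquad R_t=2Q(z_t,v_t)-\alpha Q(z_t)+\frac{Q(v_t)}t. \tag{7}
$$

Let $A_t$ be the event that both copies lie in $U$ at times $T,\dots,t$. On $A_t$ we have

$$
E_tR_t\ge|z_t|^2+\frac1t,\qquad R_t^2\le K\Big(|z_t|^2+\frac1t\Big),\qquad|R_t|\le K. \tag{8}
$$

The first inequality is (4). The other two hold, with $K$ depending only on $Q$, because $z_t$ and $v_t$ are bounded.

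Discount the form by setting

$$
W_t=w_tQ(z_t),\qquad w_T=\frac T{2K},\qquad w_{t+1}=\frac{w_t}{1+\alpha/t}.
$$

By (7), $W_{t+1}-W_t=\theta_tR_t$, where $\theta_t=w_{t+1}/t\le1/(2K)$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$, (8) shows that on $A_t$

$$
E_t\,e^{-\theta_tR_t}\le1-\theta_t(1-K\theta_t)\Big(|z_t|^2+\frac1t\Big)\le1-\frac{w_{t+1}}{2t^2}. \tag{9}
$$

So $1_{A_t}e^{-W_t}$ is a supermartingale that starts at or below 1, and at each step its mean shrinks by at least the factor in (9). For $T\le t<2T$, the bound $\alpha<1$ gives $w_{t+1}\ge w_TT/(t+1)\ge T/(4K)$. Each of the first $T$ factors is therefore at most $1-1/(32KT)$, and

$$
E\big[1_{A_t}e^{-W_t}\big]\le e^{-1/(32K)}\qquad\text{for all }t\ge2T. \tag{10}
$$

But $w_t\to0$ and $Q(z_t)$ is bounded, so $W_t\to0$ uniformly. The left side of (10) thus tends to the probability that both copies stay in $U$ forever. By independence, this is the square of the probability that one does. Take $c=e^{-1/(64K)}$. ∎

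**Theorem 1.** *Suppose (A1) holds. With probability 1, if $x_t$ converges, then its limit $p$ is a BNE with $\rho(p)\le0$.*

**Proof.** By (3),

$$
x_{t+1}=\frac{x_2}t+\frac1t\sum_{s=2}^t\Pi(x_s)+\frac1t\sum_{s=2}^t\,[d_s(x_s)-\Pi(x_s)]. \tag{11}
$$

The terms of the last sum are bounded and orthogonal. Their average tends to 0 in mean square, and hence almost surely along a subsequence. Passing to the limit along it shows that, almost surely, $x_t\to p$ implies $p=\Pi(p)$.

Next fix a ball $U$ from Lemma 1 and a time $n$. Let $\pi_T$ be the probability that $x_t\in U$ for $n\le t\le T$. Then $\pi=\lim_T\pi_T$ is the probability that $x_t\in U$ for all $t\ge n$. The Markov property and Lemma 2 give $\pi\le c\,\pi_T$ for every $T\ge n$. Hence $\pi\le c\,\pi$, and $\pi=0$.

The balls of Lemma 1 cover $\{p\in S:\rho(p)>0\}$, and since $R^m$ is second countable, countably many of them suffice. A sequence converging to a point of this set stays in one of those balls from some time $n$ on. This is a countable union of events of probability 0. ∎

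The proof applies unchanged to any finite number of players with independent shocks, with one block of coordinates for each player.

## 4. Convergence to Borderline Equilibria

Theorem 1 gives the conclusion printed in BMRS for every game that has no borderline BNE. The remaining games are exceptional.

**Theorem 2.** *Fix $\sigma$ and the distributions of the shocks, and suppose $G$ is continuously differentiable. For Lebesgue almost all payoffs $u$, no BNE is borderline.*

**Proof.** Change coordinates linearly from $u$ to $(a,b)$, with $a\in R^m$, by writing

$$
u_1(i,j)=a_1(i)+b_1(i,j),\qquad u_2(i,j)=a_2(j)+b_2(i,j),\qquad b_1(i,1)=b_2(1,j)=0.
$$

Since $G$ takes values in $S$, we have $L_uG(V)=a+L_bG(V)$ for all $V$, and hence $L_uDG(V)=L_bDG(V)$.

Let $Z$ be the closed set of pairs $(V,b)$ for which the largest real part of an eigenvalue of $L_bDG(V)$ equals 1. This matrix is linear in $b$, so for fixed $V$ each ray from the origin contains at most one such $b$. By polar coordinates and Fubini's theorem, $Z$ is a null set.

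Suppose $p$ is a borderline BNE, and put $V=L_up$. Then $p=G(V)$, so $a=V-L_bG(V)$. Moreover $D\Pi(p)=DG(V)L_u$ has the same eigenvalues as $L_uDG(V)$, so $(V,b)\in Z$. Thus $(a,b)$ lies in the image of $Z$ under $(V,b)\mapsto(V-L_bG(V),b)$. This is a continuously differentiable map of a Euclidean space into itself, so it carries null sets to null sets. ∎

**Corollary.** *Under (A1) and the hypothesis of Theorem 2, for almost all payoffs, with probability 1 the algorithm either fails to converge or converges to a locally stable BNE.*

The words "almost all" cannot be dropped. Consider the 2×2 game with payoff matrix

$$
\left[\begin{array}{cc|cc}1&1&0&0\\\hline0&0&1&1\end{array}\right],
$$

independent standard extreme value shocks, and $\sigma=1/2$. All the assumptions of BMRS hold. Describe beliefs by $g=(g_1,g_2)\in[-1,1]^2$, where $g_k=p_k(1)-p_k(2)$. By the logit formula, the drift in these coordinates is

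$$
(\tanh g_2-g_1,\ \tanh g_1-g_2).
$$

It vanishes at $g=0$, where its Jacobian has eigenvalues $0$ and $-2$. The other two eigenvalues of $DF$ equal $-1$, so $g=0$ is a borderline BNE.

The algorithm nevertheless converges to it. Writing $g(t)$ for the coordinates of $x_t$, (3) gives

$$
E_t|g(t+1)|^2\le|g(t)|^2-\frac2t\,h(g(t))+\frac8{t^2},\qquad h(g)=|g|^2-g_1\tanh g_2-g_2\tanh g_1. \tag{12}
$$

The function $h$ is continuous, and it is positive for $g\ne0$ because $|\tanh r|<|r|$ for $r\ne0$. Thus $|g(t)|^2+\sum_{s\ge t}8/s^2$ is a nonnegative supermartingale, and $|g(t)|$ converges almost surely. Taking expectations in (12) and summing shows that $\sum_th(g(t))/t$ is almost surely finite, which forces the limit to be 0. In this game the algorithm converges with probability 1 to a BNE with $\rho=0$, so the inequality in Theorem 1 cannot be made strict.
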